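# Global Convergence and an Exact Gain Criterion for Adaptive Generalized Eigen-Decomposition

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We strengthen, in two parts, the convergence theorem of Chatterjee and Roychowdhury for adaptive generalized eigen-decomposition of two positive definite matrices. First, we remove the assumption that the weights keep returning to the domain of attraction of the solution. For bounded matrix estimates that satisfy an averaging condition, almost every initial weight matrix either escapes to infinity or approaches the set of ordered principal generalized eigenvectors. A restart rule that acts finitely often prevents the escape. Second, we determine when the assumption of simple eigenvalues can be removed. The setting is bounded i.i.d. samples with nondegenerate noise, random initial weights, the restart rule, and nonincreasing gains with $\sum\eta_k=\infty$ and $\sum\eta_k^r<\infty$ for some $r>1$. The matrices are estimated by sample means or, for independent input sequences, by any of a family of averages with shorter memory. Then the weights converge with probability one *if and only if the principal eigenvalues are simple or $\sum\eta_k^2<\infty$*. Otherwise, with probability one, they have no limit. We illustrate the criterion with a signal detection model.

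## 1. INTRODUCTION

We consider the online solution of $A\Phi=B\Phi\Lambda$, where $A$ and $B$ are positive definite $n\times n$ correlation matrices observed through random vectors $\mathbf x_k$ and $\mathbf y_k$. Chatterjee and Roychowdhury (1996) proposed an adaptive algorithm, their equation (10), for the $p$ principal generalized eigenvectors. Their Theorem 1 gives convergence with probability one under two restrictive hypotheses. The weights must visit a compact subset of the domain of attraction of the solution infinitely often, and the $p$ largest generalized eigenvalues must be simple. The two parts of this paper address these hypotheses in turn.

### 1.1 GLOBAL CONVERGENCE AND THE RECURRENCE HYPOTHESIS

Later work obtained guarantees for other algorithms. Bhatia *et al.* (2018) proved global finite-sample bounds for one generalized eigenvector, and Li and Jordan (2023) proved local rates and asymptotic normality. Gemp *et al.* (2023) treated several ordered eigenvectors with square-summable gains. These results all assume eigenvalue gaps.

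For general recursions, Muşat and Boumal (2026) and Qiu *et al.* (2026) showed that the initial points of orbits trapped near an unstable equilibrium form a null set. We follow the same pathwise strategy. With repeated eigenvalues, however, an orbit may drift along a continuum of unstable equilibria without settling near any one of them. We handle this with an invariant cone that moves with the orbit, a standard tool of hyperbolic dynamics.

### 1.2 REPEATED EIGENVALUES AND THE GAIN SEQUENCE

Gap-free bounds for principal component analysis (Shamir, 2016; Allen-Zhu and Li, 2017) control Rayleigh quotients or subspaces, but do not say whether the weights have a limit. That question was studied by Tadić (2015) for stochastic gradient search, including online principal component analysis. For gains of order $k^{-\mu}$ and martingale noise, his result requires $\mu>3/4$. Dereich and Kassing (2021) lowered this to $\mu>2/3$ for gradient-like schemes on Łojasiewicz landscapes, and Qiu *et al.* (2024) obtained the same range with momentum.

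These studies allow more general landscapes than ours, but they give sufficient conditions only, and the limit may be a saddle. Moreover, the errors in our algorithm are running averages with long memory, rather than martingale differences. To obtain an exact condition we use the limit map of Falconer (1983), which Katzenberger (1991) used to describe noise-driven motion along a manifold of equilibria. We combine it with the perturbed test function method (Kushner and Yin, 2003). The resulting threshold is $\mu=1/2$, even when the matrix estimates themselves converge with probability one.

Our contributions are therefore: (1) a pathwise global convergence theorem for almost every start, with arbitrary multiplicities, under Assumptions A1–A2 below (Theorem 1); and (2) a necessary and sufficient condition for the weights to have a limit, under Assumptions A3–A5 (Theorem 2). Both apply to orbits that do not escape to infinity, which a restart rule ensures. Both are asymptotic, and we claim no finite-sample bounds.

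Our examples show how repeated eigenvalues arise in signal detection, and that escape can occur if there are no restarts.

## 2. THE ADAPTIVE ALGORITHM AND ITS EQUILIBRIA

We write $|\cdot|$ for Euclidean norms and the induced operator norms, and $\|X\|_2=(E|X|^2)^{1/2}$. The letters $c,C$ denote positive constants that may change from line to line.

### 2.1 THE ALGORITHM

For $W\in\Re^{n\times p}$, $p\le n$, let

$$h(W)=2AW-BW\,\mathrm{UT}[W^TAW]-AW\,\mathrm{UT}[W^TBW],$$

where $\mathrm{UT}$ retains the entries on and above the diagonal. Let $h_k$ be the same expression with estimates $A_k,B_k$ in place of $A,B$. The algorithm is

$$W_{k+1}=W_k+\eta_kh_k(W_k),\qquad k\ge1. \tag{1}$$

The usual estimates are

$$A_k=(1-\gamma_k)A_{k-1}+\gamma_k\mathbf x_k\mathbf x_k^T,\qquad B_k=(1-\gamma_k)B_{k-1}+\gamma_k\mathbf y_k\mathbf y_k^T. \tag{2}$$

Put $\alpha_k=A_k-A$, $\beta_k=B_k-B$ and $\zeta_k=(\alpha_k,\beta_k,\alpha_k\otimes\beta_k)$. Each term of $h$ is linear or bilinear in $(A,B)$, so

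$$h_k(W)=h(W)+\Psi(W)\zeta_k, \tag{3}$$

where the linear map $\Psi(W)$ depends polynomially on $W$.

The *restart rule* is the expanding truncation of Chen and Zhu (1986). Begin with any positive threshold. Whenever (1) produces a matrix whose norm exceeds the threshold, replace that matrix by $W_1$ and double the threshold. The sequences $\eta_k,A_k,B_k$ are not reset.

Let $\lambda_1\ge\dots\ge\lambda_n>0$ be the generalized eigenvalues, and set $\lambda_{n+1}=0$. The principal eigenvalues are *simple* if $\lambda_j>\lambda_{j+1}$ for every $j\le p$. Define

$$\mathcal M_j=\{U\in\Re^{n\times j}:\ U^TBU=I,\ AU=BU\,\mathrm{diag}(\lambda_1,\dots,\lambda_j)\},$$

with $\mathcal M_0$ consisting of the empty matrix. The solution set is $\mathcal M=\mathcal M_p$. In the simple case it consists of the $2^p$ matrices $[\pm\phi_1\ \dots\ \pm\phi_p]$, where $\phi_i$ are the $B$-normalized eigenvectors.

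### 2.2 THE DEFLATED CRITERION

The first $j$ columns in (1) evolve independently of the others. Write them as $(U,\mathbf w)$, where $U=[\mathbf w_1\dots\mathbf w_{j-1}]$. The $j^{th}$ column of $h$ is $h^{(j)}=-\nabla f$, where

$$f(U,\mathbf w)=-\mathbf w^TA\mathbf w+\tfrac12(\mathbf w^TA\mathbf w)(\mathbf w^TB\mathbf w)+\sum_{i<j}(\mathbf w_i^TA\mathbf w)(\mathbf w_i^TB\mathbf w).$$

The gradient $\nabla f$ and the Hessian $H$ are taken in $\mathbf w$. Let

$$\mathcal S_j=\{(U,\mathbf w):\ U\in\mathcal M_{j-1},\ \nabla f=0,\ f\ne-\lambda_j/2\}.$$

**Lemma 1.** *For $U\in\mathcal M_{j-1}$, the critical values of $f$ are $0$ and $-\lambda_s/2$ for $s\ge j$. The critical points with value $-\lambda_j/2$ form $\mathcal M_j$, and there $H$ is positive semidefinite with nullity $d_j=\#\{i>j:\lambda_i=\lambda_j\}$. The set $\mathcal S_j$ is compact. There is $\theta>0$ such that, throughout $\mathcal S_j$, $H$ has a negative eigenvalue and all its nonzero eigenvalues have modulus at least $2\theta$.*

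**Proof.** Complete $U$ to an ordered $B$-orthonormal eigenbasis $\Phi$. Put $\mathbf w=\Phi\mathbf u$, $a=\sum\lambda_iu_i^2$ and $b=\sum u_i^2$. Then

$$f=-\sum_{i\ge j}\lambda_iu_i^2+\tfrac12ab,\qquad \frac{\partial f}{\partial u_i}=u_i\left(a+\lambda_ib-2\lambda_i1_{i\ge j}\right).$$

At a nonzero critical point, $u_i=0$ for $i<j$, and $\lambda_i(2-b)=a>0$ on the support of $\mathbf u$. These $\lambda_i$ therefore share one value $\lambda_s$, which gives $b=1$ and $f=-\lambda_s/2$. This identifies the critical points and shows that $\mathcal S_j$ is compact.

At such a point we may choose $\Phi$ with $s^{th}$ column $\mathbf w$. Then $\Phi^TH\Phi$ is diagonal. Its entries are $\lambda_i+\lambda_s$ for $i<j$, $4\lambda_s$ for $i=s$, and $\lambda_s-\lambda_i$ otherwise. At $\mathbf w=0$ the entries are $0$ for $i<j$ and $-2\lambda_i$ otherwise. The assertions about signs follow from Sylvester's law of inertia. Only finitely many diagonal matrices occur, and $\Phi$ ranges over a compact set of invertible matrices, so $\theta$ can be chosen uniformly. ∎

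## 3. GLOBAL CONVERGENCE PROOF FOR ALG. (1)

In this section the matrix sequences are fixed and need not come from (2). The proof has three steps: (1) bounding the weights; (2) showing that the columns approach the critical points of their criteria; and (3) excluding the sets $\mathcal S_j$.

**Assumption (A1).** $A$ and $B$ are positive definite. The matrices $A_k,B_k$ are symmetric and bounded, and each $A_k$ is positive semidefinite. The gains satisfy $\eta_k>0$ and $\sum\eta_k=\infty$.

**Assumption (A2).** The indices can be split into consecutive finite blocks $I_m$ such that $\tau_m=\sum_{k\in I_m}\eta_k\to0$ and $\sum_{k\in I_m}\eta_k\zeta_k=o(\tau_m)$.

A2 is a condition of Kushner–Clark type. It holds with singleton blocks whenever $\eta_k\to0$, $A_k\to A$ and $B_k\to B$, at any rates.

**Lemma 2.** *Let A1 and A2 hold. The composition $F_m$ of the steps (1) in $I_m$ satisfies*

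$$F_m(W)=W+\tau_m\big(h(W)+o(1)\big), \tag{4}$$

*where the $o(1)$ term and its derivative tend to zero uniformly on bounded sets. An orbit that lies in a fixed bounded set at some time in $I_m$ moves by $O(\tau_m)$ during the rest of that block.*

**Proof.** On any ball, $h_k$ and its first two derivatives are bounded uniformly in $k$. For large $m$, the intermediate iterates therefore stay within $C\tau_m$ of their starting point, and their derivatives stay within $C\tau_m$ of the identity. Hence $F_m(W)-W-\sum_{I_m}\eta_kh_k(W)$ and its derivative are $O(\tau_m^2)$. Now apply (3) and A2. ∎

**Lemma 3.** *Let A1 and A2 hold. For each $R$ there are $R'$ and $k_0$ such that, if $|W_k|\le R$ for some $k\ge k_0$, then $|W_l|\le R'$ for all $l\ge k$. There is also $s_0>0$, depending on $R$ and on the sequences, such that with gains $s\eta_k$, $0<s\le s_0$, all orbits with $|W_1|\le R$ are bounded.*

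**Proof.** Since $A$ and $B$ are positive definite,

$$\mathbf w_j^Th^{(j)}(W)\le C\Big(1+\sum_{i<j}|\mathbf w_i|^2\Big)|\mathbf w_j|^2-c|\mathbf w_j|^4.$$

Choose $R_1,\dots,R_p\ge R+1$ successively so that the right side is at most $-1$ when $|\mathbf w_j|\ge R_j$ and $|\mathbf w_i|\le R_i+1$ for $i<j$.

For large $m$, the set $\{|\mathbf w_j|\le R_j+1\text{ for all }j\}$ is invariant under $F_m$. Indeed, by (4), a column of norm at least $R_j$ shrinks, and any other column moves by less than one. By Lemma 2, an orbit with $|W_k|\le R$ at a late time is in this set at the end of its block, and its intermediate iterates remain bounded.

With gains $s\eta_k$, these estimates hold uniformly in $s\le1$, with $s\tau_m$ in place of $\tau_m$. So one $k_0$ serves for the radius $R+1$ and all such $s$. For small $s$, $|W_1|\le R$ implies $|W_{k_0}|\le R+1$. ∎

In the next two lemmas, $(U_m,\mathbf z_m)$ denotes the first $j$ columns at the beginning of block $I_m$.

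**Lemma 4.** *Let A1 and A2 hold. If the orbit is bounded and $\mathrm{dist}(U_m,\mathcal M_{j-1})\to0$, then $(U_m,\mathbf z_m)$ approaches either $\mathcal M_j$ or $\mathcal S_j$.*

**Proof.** Let $f_m$ and $\mathbf g_m$ be the values of $f$ and $\nabla f$ at $(U_m,\mathbf z_m)$. The first $j-1$ columns of $h$ vanish on $\mathcal M_{j-1}$, so $U_{m+1}-U_m=o(\tau_m)$. By (4),

$$f_{m+1}-f_m=-\tau_m\big(|\mathbf g_m|^2+o(1)\big),\qquad |\mathbf g_{m+1}-\mathbf g_m|\le C\tau_m. \tag{5}$$

Let $\ell$ differ from the finitely many critical values in Lemma 1. By compactness, there is $\kappa>0$ such that $|f_m-\ell|\le\kappa$ implies $|\mathbf g_m|\ge\kappa$ for large $m$. By (5), $f_m$ eventually cannot cross $\ell$ upwards. Since this holds for every such $\ell$, $f_m$ converges.

Suppose that $|\mathbf g_m|\ge2\kappa$ infinitely often for some $\kappa>0$. After each such late time, the gradient has norm at least $\kappa$ over blocks of total gain at least $\kappa/(2C)$. Over these blocks $f_m$ falls by a fixed amount, which contradicts its convergence. Thus $\mathbf g_m\to0$. All limit points are critical and share one value of $f$, so Lemma 1 completes the proof. ∎

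**Lemma 5.** *Let A1 and A2 hold. The set of $W_1$ for which $(U_m,\mathbf z_m)$ approaches $\mathcal S_j$ has Lebesgue measure zero.*

**Proof.** It suffices to work in $\Re^{n\times j}$. We choose a small $\epsilon>0$, and then a much smaller $\delta>0$. Let $m_0$ be so large that, for $m\ge m_0$, the number $\tau_m$, the error in (4), and its derivative are at most $\delta$ on a fixed large ball. Let $Z(m_0)$ be the closed set of states at block $m_0$ whose orbit is within distance $\delta$ of $\mathcal S_j$ at all blocks $m\ge m_0$. We show that $Z(m_0)$ is null.

Take two such orbits with the same first $j-1$ columns, and call their last columns $\mathbf z_m$ and $\mathbf z_m+\Delta_m$. Put

$$H_m=H(U_m,\mathbf z_m),\qquad \tilde H_m=H_m+\theta I,\qquad Q_m=-\Delta_m^T\tilde H_m\Delta_m.$$

By Lemma 1, for small $\delta$ the matrix $\tilde H_m$ has a negative eigenvalue, and all its eigenvalues have modulus at least $\theta/2$. Since $h$ vanishes on $\mathcal S_j$, we have $\tilde H_{m+1}-\tilde H_m=O(\tau_m\delta)$. While $|\Delta_m|\le\epsilon$, (4) gives

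$$\Delta_{m+1}=\Delta_m-\tau_mH_m\Delta_m+O\big(\tau_m(\epsilon+\delta)|\Delta_m|\big).$$

Now $\Delta_m^T\tilde H_mH_m\Delta_m=|\tilde H_m\Delta_m|^2+\theta Q_m$. Hence, for small $\epsilon$ and $\delta$,

$$Q_{m+1}\ge(1+2\theta\tau_m)Q_m+\tau_m\Big(\frac{\theta^2}{2}-C(\epsilon+\delta)\Big)|\Delta_m|^2\ge(1+2\theta\tau_m)Q_m.$$

Suppose that $Q_{m_0}>0$ and $|\Delta_{m_0}|\le\epsilon/2$. Because $\sum\tau_m=\infty$, there is a first $m$ with $|\Delta_m|>\epsilon/2$. At that time $|\Delta_m|\le\epsilon$ and $Q_m>0$, so $|H_m\Delta_m|\ge\theta|\Delta_m|$. The gradients of $f$ on the two orbits then differ by at least

$$\theta|\Delta_m|-C|\Delta_m|^2\ge\theta\epsilon/4.$$

Both gradients are $O(\delta)$, which is a contradiction for small $\delta$.

Thus each section of $Z(m_0)$ with $U$ fixed misses, near each of its points, a nonempty open cone with vertex at that point. The section has no Lebesgue density point and is null. By Fubini's theorem, $Z(m_0)$ is null.

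Finally, $W_1\mapsto W_k$ is polynomial. Its derivative at zero acts on each column by a product of the invertible matrices $I+2\eta_lA_l$. Its Jacobian determinant is therefore nonzero almost everywhere, so preimages of null sets are null. Take the union of the preimages of $Z(m_0)$ over all large $m_0$. ∎

**Theorem 1.** *Let A1 and A2 hold, with arbitrary eigenvalue multiplicities. For Lebesgue-almost every $W_1$:*

*(a) Algorithm (1) satisfies either $|W_k|\to\infty$ or $\mathrm{dist}(W_k,\mathcal M)\to0$.*

*(b) With the restart rule, only finitely many restarts occur, and $\mathrm{dist}(W_k,\mathcal M)\to0$.*

*If the principal eigenvalues are simple, then $\mathrm{dist}(W_k,\mathcal M)\to0$ may be replaced in both statements by convergence to one of the matrices $[\pm\phi_1\ \dots\ \pm\phi_p]$.*

**Proof.** An orbit that does not tend to infinity is bounded by Lemma 3. Lemmas 4 and 5 then give (a), by induction on $j$.

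For (b), apply Lemma 3 with $R=|W_1|$. A restart after time $k_0$ that leaves the threshold above $R'$ is the last one, so restarts are finite in number. The final run is a bounded orbit of (1), started from $W_1$ at one of countably many times. Part (a) applies to each starting time.

In the simple case, $\mathcal M$ is finite and $W_{k+1}-W_k\to0$, which gives convergence to one point. ∎

## 4. EXACT CONVERGENCE CRITERION FOR ALG. (1)

When a principal eigenvalue is repeated, $\mathcal M$ has positive dimension, and we must follow the motion along it. We (1) measure the noise accumulated over an interval; (2) project the orbit onto $\mathcal M$; and (3) show that the drift of the projection is of the order of the variance of that noise.

**Assumption (A3).** The pairs $(\mathbf x_k,\mathbf y_k)$ are bounded and i.i.d., with $E[\mathbf x_k\mathbf x_k^T]=A$ and $E[\mathbf y_k\mathbf y_k^T]=B$ positive definite. The matrix $W_1$ has a density and is independent of the samples. The estimates follow (2), with deterministic $\gamma_k$ satisfying

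$$\gamma_1=1,\qquad 0\le\gamma_{k+1}^{-1}-\gamma_k^{-1}\le1.$$

Either $\gamma_k=1/k$ for all $k$, or $\mathbf x_1$ and $\mathbf y_1$ are independent.

**Assumption (A4).** The gains $\eta_k>0$ are deterministic and nonincreasing, with $\sum\eta_k=\infty$ and $\sum\eta_k^r<\infty$ for some $r>1$.

**Assumption (A5).** If $j\le p$, $\lambda_j=\lambda_{j+1}$, and $\mathbf u,\mathbf w$ are $B$-orthonormal eigenvectors for $\lambda_j$, then

$$(\mathbf u^T\mathbf x_1)(\mathbf w^T\mathbf x_1)-\lambda_j(\mathbf u^T\mathbf y_1)(\mathbf w^T\mathbf y_1)$$

is not almost surely zero.

For independent input sequences, A3 allows $\gamma_k=k^{-\nu}$ with $0\le\nu\le1$. The case $\nu=0$ uses no averaging and needs only $O(np)$ storage. A5 holds whenever $(\mathbf x_1,\mathbf y_1)$ has a density, and it is used only to prove nonconvergence.

We use two standard inequalities. For martingale differences in a Euclidean space with deterministic bounds $|X_i|\le c_i$, Burkholder's inequality gives $E|\sum X_i|^{2q}\le C_q(\sum c_i^2)^q$ for $q\ge1$. For $Z\ge0$, the Paley–Zygmund inequality gives $P(Z\ge EZ/2)\ge(EZ)^2/(4EZ^2)$.

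### 4.1 THE ACCUMULATED NOISE

For $i\le k$ define

$$\pi_{i,k}=\prod_{i<l\le k}(1-\gamma_l),\qquad \sigma_k^2=\sum_{i\le k}\gamma_i^2\pi_{i,k}^2.$$

Since $\gamma_l\ge1/l$, we have $\pi_{i,k}\le i/k$. Since $\sum_{i\le k}\gamma_i\pi_{i,k}=1$, we have $1/k\le\sigma_k^2\le1$. For an interval of integers $I=[N,N')$, possibly infinite, put

$$b_i=\sum_{k\in I,\ k\ge i}\eta_k\pi_{i,k},\qquad v(I)=\sum_{i\ge1}\gamma_i^2b_i^2.$$

**Lemma 6.** *Let A3 and A4 hold. Then $\sigma_k$ is nonincreasing, $\sqrt v$ is subadditive over adjacent intervals, and*

$$\sup_k\sigma_k^2b_k^2\le v(I),\qquad \sum_{k\in I}\eta_k^2\sigma_k^2\le\sum_{k\in I}\eta_kb_k\sigma_k^2\le v(I), \tag{6}$$

$$v(I)\le4\sum_{k\in I}\eta_k^2,\qquad v([1,N))\ge\sum_{k<N}\eta_k^2. \tag{7}$$

**Proof.** We have $\sigma_k^2=(1-\gamma_k)^2\sigma_{k-1}^2+\gamma_k^2$. This recursion moves toward the fixed point $\gamma_k/(2-\gamma_k)$ without passing it. The fixed points are nonincreasing and start at $\sigma_1^2=1$, so $\sigma_k$ is nonincreasing.

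The first bound in (6) follows from $b_i\ge\pi_{i,k}b_k$ for $i\le k$. The others follow from $\eta_k\le b_k$ on $I$, and from keeping the terms $k\le l$ in

$$v(I)=\sum_{k,l\in I}\eta_k\eta_l\,\sigma_{\min(k,l)}^2\,\pi_{\min(k,l),\max(k,l)}.$$

Let $(\mathcal Pa)_k=\sum_{i\le k}\gamma_i\pi_{i,k}a_i$. Then $\sqrt{v(I)}$ is the $\ell^2$ norm of $\mathcal P^T(\eta1_I)$, which gives subadditivity. The upper bound in (7) is a case of the weighted Hardy inequality of Cartlidge (1978), and we recall its short proof. Put $u=\mathcal Pa$ and $t_k=1/\gamma_k$, so that $a_k=t_ku_k-(t_k-1)u_{k-1}$. Using $2u_ku_{k-1}\le u_k^2+u_{k-1}^2$, we get

$$2\sum_{k\le K}a_ku_k\ge\sum_{k\le K}(2+t_k-t_{k+1})u_k^2\ge\sum_{k\le K}u_k^2.$$

By Cauchy–Schwarz, $\mathcal P$ and $\mathcal P^T$ have norm at most 2.

For the lower bound take $a=\eta1_{[1,N)}$. Monotonicity gives $(\mathcal Pa)_k\ge a_k$, so $\langle\mathcal P^Ta,a\rangle\ge\langle a,a\rangle$. Apply Cauchy–Schwarz again. ∎

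Let $\mathcal F_k$ be generated by $W_1$ and the first $k$ samples. With or without restarts, $W_k$ is $\mathcal F_{k-1}$-measurable. Put

$$\xi_k=\mathbf x_k\mathbf x_k^T-A,\quad \xi_k'=\mathbf y_k\mathbf y_k^T-B,\quad \Gamma=E[\xi_1\otimes\xi_1'],\quad e_k=\zeta_k-(0,0,\sigma_k^2\Gamma).$$

Under A3, the bias $\sigma_k^2\Gamma$ is either zero or $\Gamma/k$. Expanding (2), with $\alpha_0$, $\beta_0$ and $e_0$ taken to be zero, gives

$$e_k=D_ke_{k-1}+\gamma_k\varepsilon_k. \tag{8}$$

Here $D_k$ multiplies the first two components by $1-\gamma_k$ and the third by $(1-\gamma_k)^2$. Also, $\varepsilon_k=(\xi_k,\xi_k',\chi_k)$, where

$$\chi_k=(1-\gamma_k)(\alpha_{k-1}\otimes\xi_k'+\xi_k\otimes\beta_{k-1})+\gamma_k(\xi_k\otimes\xi_k'-\Gamma). \tag{9}$$

The $\varepsilon_k$ are uniformly bounded martingale differences. Hence $\|e_k\|_2+\|\zeta_k\|_2\le C\sigma_k$. For finite $I$,

$$\sum_{k\in I}\eta_ke_k=\sum_{i\ge1}\gamma_iJ_i\varepsilon_i,\qquad J_i=\sum_{k\in I,\ k\ge i}\eta_kD_k\cdots D_{i+1}. \tag{10}$$

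The operator $J_i$ multiplies the first two components by $b_i$ and the third by a number in $[0,b_i]$. It is also defined for infinite $I$ when $v(I)<\infty$.

**Lemma 7.** *Let A3 and A4 hold. Then A1 and A2 hold with probability one.*

**Proof.** A1 is immediate. Let the block that begins at $k_m$ end as soon as its total gain reaches $\sqrt{\eta_{k_m}}$. Then $\tau_m\to0$, and (7) gives $v(I_m)\le4\eta_{k_m}\tau_m$. By (10) and Burkholder's inequality,

$$E\Big|\tau_m^{-1}\sum_{k\in I_m}\eta_ke_k\Big|^{4r}\le C(\eta_{k_m}/\tau_m)^{2r}\le C\eta_{k_m}^r.$$

This is summable in $m$, so the block averages of $e_k$ tend to zero with probability one. The bias tends to zero as well. ∎

### 4.2 THE MOTION ALONG THE SOLUTION SET

The map $\Pi$ in the next lemma is Falconer's limit map. We include a proof for our polynomial field. The derivatives of $h$ and $\Pi$ are written $h'$ and $\Pi'$.

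**Lemma 8.** *There are a compact neighborhood $\mathcal U$ of $\mathcal M$, a smooth compactly supported map $\Pi:\Re^{n\times p}\to\Re^{n\times p}$, and a Lipschitz function $\rho$ defined near $\mathcal U$, with the following properties.*

*(a) On $\mathcal U$, $\Pi'(W)h(W)=0$. On $\mathcal M$, $\Pi(W)=W$ and $\Pi'(W)=\lim_{t\to\infty}e^{th'(W)}$.*

*(b) On $\mathcal U$, the quantities $\rho(W)$, $|h(W)|$ and $\mathrm{dist}(W,\mathcal M)$ agree up to constant factors.*

*(c) Uniformly for $W\in\mathcal U$ and sufficiently small $\eta>0$ and $|X|$,*

$$\rho\big(W+\eta h(W)+X\big)\le(1-c\eta)\rho(W)+C|X|.$$

**Proof.** In an eigenbasis, $\mathcal M$ is a product of Stiefel manifolds, one for each distinct principal eigenvalue. It is therefore a compact real analytic manifold of dimension $\sum_{j\le p}d_j$. On $\mathcal M$, the derivative $h'$ is block triangular, and its diagonal blocks are the negatives of the Hessians in Lemma 1. So zero is an eigenvalue of $h'$ of algebraic multiplicity $\dim\mathcal M$, and all other eigenvalues are negative.

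Near a point of $\mathcal M$, take analytic coordinates $(s,z)$, centered there, in which $\mathcal M=\{z=0\}$. The ordinary differential equation (ODE) $\dot W=h(W)$ becomes

$$\dot s=V_1(s,z)z,\qquad \dot z=V_2(s,z)z,$$

where $V_2(0,0)$ has only negative eigenvalues. The coefficients extend holomorphically. A Hermitian Lyapunov form for $V_2(0,0)$ gives $|z(t)|\le Ce^{-ct}|z(0)|$ while the solution remains near zero. During that time $s$ moves by at most $C|z(0)|$. Consequently, all complex solutions starting close enough to zero remain in the chart and converge uniformly.

The limit $\Pi$ of the flow $\varphi_t$ is thus analytic near $\mathcal M$, and the derivatives converge as well. Since $\Pi\circ\varphi_t=\Pi$, we obtain (a). Multiply $\Pi$ by a smooth cutoff that equals one near $\mathcal M$.

In each chart, $|h|$ and the distance to $\mathcal M$ are comparable to $|z|$. By compactness there is $t_0$ such that $|h(\varphi_{t_0}W)|\le|h(W)|/2$ near $\mathcal M$. Put

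$$\rho(W)=\int_0^{t_0}|h(\varphi_tW)|\,dt.$$

This function is Lipschitz, and Gronwall's inequality gives (b). For small $\eta$,

$$\rho(\varphi_\eta W)-\rho(W)\le-\tfrac12\int_0^\eta|h(\varphi_tW)|\,dt\le-\tfrac14\eta|h(W)|.$$

Together with $|\varphi_\eta W-W-\eta h(W)|\le C\eta^2|h(W)|$, this proves (c). ∎

Let $G(W)=\Pi'(W)\Psi(W)$ and $G_k=G(W_k)$. The map $G$ is bounded and Lipschitz.

**Lemma 9.** *Let A3 and A5 hold, and suppose that $\lambda_j=\lambda_{j+1}$ for some $j\le p$. After shrinking $\mathcal U$, there is $g_0>0$ such that $E|G(W)(\xi_1,\xi_1',0)|^2\ge g_0$ for all $W\in\mathcal U$.*

**Proof.** By continuity and compactness, it suffices to prove positivity at each $W\in\mathcal M$. Choose a $B$-unit eigenvector $\mathbf u$ for $\lambda_j$ that is $B$-orthogonal to $\mathbf w_1,\dots,\mathbf w_j$. We have

$$\mathbf u^Th^{(j)}=2\mathbf u^TA\mathbf w_j-\sum_{i\le j}\Big[(\mathbf u^TB\mathbf w_i)(\mathbf w_i^TA\mathbf w_j)+(\mathbf u^TA\mathbf w_i)(\mathbf w_i^TB\mathbf w_j)\Big].$$

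At $W$, both factors vanish in each product with $i<j$. For $i=j$, the first factors vanish and the second factors are $\lambda_j$ and $1$. The differential in $(W,A,B)$ is therefore that of $\mathbf u^T(A-\lambda_jB)\mathbf w_j$, with $\mathbf u$ and $\lambda_j$ fixed.

In particular, the differential in $W$ is zero. So the functional $\ell$ that pairs $\mathbf u$ with the $j^{th}$ column of a matrix satisfies $\ell h'(W)=0$. Lemma 8(a) gives $\ell\Pi'(W)=\ell$, and hence

$$\ell\,G(W)(\xi_1,\xi_1',0)=\mathbf u^T(\xi_1-\lambda_j\xi_1')\mathbf w_j.$$

This is the random variable in A5. ∎

Let $\Omega_K$ be the event that, for all $k\ge K$, $W_k\in\mathcal U$ and no restart occurs at step $k$. We always take $K$ so large that $c\eta_k\le1$ and Lemma 8(c) applies to these steps.

**Lemma 10.** *Let A3 and A4 hold. Let $I=[N,N')$ with $N\ge K$ and $v=v(I)<\infty$, and put $Y_k=J_kD_ke_{k-1}$. On $\Omega_K$, for every finite $k\in[N,N']$,*

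$$\Pi(W_k)-\Pi(W_N)=G_NY_N-G_kY_k+\sum_{l=N}^{k-1}\gamma_lG_lJ_l\varepsilon_l+\sum_{l=N}^{k-1}R_l, \tag{11}$$

*where*

$$E\Big[1_{\Omega_K}\sum_{l\in I}|R_l|\Big]\le Cv+\omega_N(1+\sqrt v). \tag{12}$$

*Here $C$ does not depend on $I$, the numbers $\omega_N$ do not depend on $N'$, and $\omega_N\to0$.*

**Proof.** We first bound the size of the updates. Set $\bar\rho_K=\max_{\mathcal U}\rho$ and $\bar\rho_{k+1}=(1-c\eta_k)\bar\rho_k+C\eta_k|\zeta_k|$. By Lemma 8(c), $\rho(W_k)\le\bar\rho_k$ on $\Omega_K$. For a suitable $C_1$,

$$\|\bar\rho_{k+1}\|_2\le(1-c\eta_k)\|\bar\rho_k\|_2+c\eta_kC_1\sigma_k.$$

Define $r_K=\bar\rho_K$ and $r_{k+1}=(1-c\eta_k)r_k+C_1(\sigma_k-\sigma_{k+1})$. Induction gives $\|\bar\rho_k\|_2\le C_1\sigma_k+r_k$. Since $\sigma_k$ is nonincreasing, the $r_k$ are nonnegative and bounded. Summing their recursion gives $\sum\eta_kr_k<\infty$. By (3) and Lemma 8(b),

$$\|1_{\Omega_K}h_k(W_k)\|_2\le C(\sigma_k+r_k). \tag{13}$$

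Next, $J_l=\eta_l\,\mathrm{Id}+J_{l+1}D_{l+1}$ for $l\in I$. With (8), this yields

$$\eta_le_l+Y_{l+1}=J_le_l=Y_l+\gamma_lJ_l\varepsilon_l,\qquad |Y_{l+1}|\le|J_le_l|\le b_l|e_l|. \tag{14}$$

On $\Omega_K$, Taylor's formula and Lemma 8(a) give

$$\Pi(W_{l+1})-\Pi(W_l)=\eta_lG_l\zeta_l+O\big(\eta_l^2|h_l(W_l)|^2\big).$$

Substituting (14) and summing by parts proves (11), with

$$R_l=(G_{l+1}-G_l)Y_{l+1}+O\big(\eta_l^2|h_l(W_l)|^2\big)+\eta_lG_l(0,0,\sigma_l^2\Gamma).$$

We bound the contributions of these three terms to (12). Since $|G_{l+1}-G_l|\le C\eta_l|h_l(W_l)|$, equations (13), (14) and (6) bound the first by

$$C\sum_{l\in I}\eta_l(\sigma_l+r_l)b_l\sigma_l\le Cv+C\sqrt v\sum_{l\ge N}\eta_lr_l.$$

By (13) and (6), the second contributes at most $Cv+C\sum_{l\ge N}\eta_lr_l$. The third vanishes unless $\gamma_l=1/l$. In that case (6) gives $\sum_{l\in I}\eta_l/l=b_N/N\le\sqrt{v/N}$. Thus (12) holds with $\omega_N=C(N^{-1/2}+\sum_{l\ge N}\eta_lr_l)$. ∎

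We can now prove the main result.

**Theorem 2.** *Let A3 and A4 hold, and run (1) with the restart rule. With probability one, only finitely many restarts occur and $\mathrm{dist}(W_k,\mathcal M)\to0$. Furthermore:*

*(a) If the principal eigenvalues are simple, or if $\sum\eta_k^2<\infty$, then with probability one $W_k$ converges to a point of $\mathcal M$.*

*(b) If the principal eigenvalues are not simple, $\sum\eta_k^2=\infty$, and A5 holds, then with probability one $W_k$ does not converge.*

*(c) If $\gamma_k=1/k$ and $k\eta_k\to\infty$, then with probability one $\mathrm{dist}(W_k,\mathcal M)=O\big(\sqrt{\log\log k/k}\big)$, whatever the multiplicities.*

*Without the restart rule, the same conclusions about $W_k$ hold almost surely on the event that $|W_k|$ does not tend to infinity.*

**Proof.** Lemma 7, Theorem 1 and Fubini's theorem give the first assertion and the simple case of (a). They also show that it suffices, with or without restarts, to prove the remaining assertions on each $\Omega_K$.

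*Part (a).* Suppose that $\sum\eta_k^2<\infty$, and take $I=[K,\infty)$. By (7), $v(I)<\infty$. The martingale in (11) is bounded in $L^2$ and so converges. By (12), $\sum|R_l|<\infty$ almost surely on $\Omega_K$. It remains to treat $Y_k$.

By (14),

$$E\big[|Y_{k+1}|^2\mid\mathcal F_{k-1}\big]\le|Y_k|^2+C\gamma_k^2b_k^2.$$

Hence $|Y_k|^2+C\sum_{l\ge k}\gamma_l^2b_l^2$ is a nonnegative supermartingale. Also, (8) gives

$$E|Y_k|^2\le C\sum_{i<k}\gamma_i^2(\pi_{i,k}b_k)^2. \tag{15}$$

For fixed $i$, the number $\pi_{i,k}b_k$ is a tail of the convergent series $b_i$. By dominated convergence, the right side of (15) tends to zero. The supermartingale therefore has mean tending to zero, and $Y_k\to0$ with probability one.

Thus $\Pi(W_k)$ converges on $\Omega_K$. Since $W_k$ approaches $\mathcal M$, where $\Pi$ is the identity, $W_k$ converges to a point of $\mathcal M$.

*Part (b).* Let $\Omega'$ be the part of $\Omega_K$ on which $W_k$ converges. Fix $0<\delta<1$ and an integer $L\ge K$. The constants $C,\kappa,q$ below do not depend on $\delta$, $L$ or $N$.

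By (7) and subadditivity, $v([N,N'))\to\infty$ as $N'\to\infty$. Adding an index $k$ increases $\sqrt v$ by at most $\eta_k\sigma_k\le\eta_k$. So for each large $N$ we can choose a finite $I=[N,N')$ with

$$\delta^2\le v(I)\le4\delta^2.$$

For these intervals and each fixed $i$, (6) gives

$$b_i=\pi_{i,N}b_N\le2\delta i/\sqrt N\to0. \tag{16}$$

Put $T=\sum_{k\in I}\eta_ke_k$. We show that $G_LT$ has size of order $\delta$ with probability bounded below, whereas convergence would force it to have size of order $\delta^2$.

For the lower bound, let $T'=\sum_{i>L}\gamma_iJ_i\varepsilon_i$. For $i>L$,

$$\big|E[\chi_i\otimes(\xi_i,\xi_i')\mid\mathcal F_L]\big|\le CL/i.$$

Indeed, the conditional mean of $(\alpha_{i-1},\beta_{i-1})$ is $\pi_{L,i-1}(\alpha_L,\beta_L)$, which controls the first term of (9). The second term contributes zero when $\mathbf x_i$ and $\mathbf y_i$ are independent, and $O(1/i)$ when $\gamma_i=1/i$.

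Expand $|G_LJ_i\varepsilon_i|^2$ and discard the square of the part coming from $\chi_i$. Orthogonality of martingale differences and Lemma 9 give, on $\{W_L\in\mathcal U\}$,

$$E\big[|G_LT'|^2\mid\mathcal F_L\big]\ge\sum_{i>L}\gamma_i^2b_i^2\,(g_0-CL/i)\ge g_0\delta^2/2$$

for large $N$. The last step uses (16). By Burkholder's inequality, the conditional fourth moment is at most $C\delta^4$. By (10) and (16), $T-T'\to0$ uniformly. The Paley–Zygmund inequality now gives $\kappa,q>0$ such that, for large $N$,

$$P\big(|G_LT|\ge\kappa\delta\mid\mathcal F_L\big)\ge q\quad\text{on }\{W_L\in\mathcal U\}. \tag{17}$$

For the upper bound, note that $Y_{N'}=0$. Summing (14) gives $T=Y_N+\sum_{l\in I}\gamma_lJ_l\varepsilon_l$. So (11) becomes

$$G_LT=\Pi(W_{N'})-\Pi(W_N)-X-\sum_{l\in I}R_l,$$

where

$$X=(G_N-G_L)Y_N+\sum_{l\in I}\gamma_l(G_l-G_L)J_l\varepsilon_l.$$

Let $\Omega_L'=\Omega'\cap\{\sup_{l\ge L}|G_l-G_L|\le\delta\}$. On this event, $X$ is unchanged if each $G_l-G_L$ is multiplied by the predictable indicator of $|G_l-G_L|\le\delta$. The modified variable has $L^2$ norm at most $C\delta^2$, by orthogonality and the bound $\|Y_N\|_2\le C\sqrt v$. The latter bound follows from (6) and (15), which is valid for any $I$.

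On $\Omega'$ we have $\Pi(W_{N'})-\Pi(W_N)\to0$. Hence (12) and Markov's inequality yield

$$\limsup_{N\to\infty}P\big(\Omega_L'\cap\{|G_LT|\ge\kappa\delta\}\big)\le C\delta. \tag{18}$$

Choose events $\mathcal E_L\in\mathcal F_L$, contained in $\{W_L\in\mathcal U\}$, whose symmetric difference with $\Omega'$ has probability tending to zero. This is possible because $\Omega'$ is measurable with respect to $\sigma(\bigcup_L\mathcal F_L)$ and is contained in $\Omega_K$. From (17) and (18),

$$qP(\mathcal E_L)\le C\delta+P(\mathcal E_L\setminus\Omega_L').$$

Since $G_l$ converges on $\Omega'$, we have $P(\Omega'\setminus\Omega_L')\to0$. Letting $L\to\infty$ gives $qP(\Omega')\le C\delta$. Letting $\delta\to0$ gives $P(\Omega')=0$.

*Part (c).* Put $a_k=\sqrt{\log\log k/k}$. The law of the iterated logarithm gives $|\zeta_k|=O(a_k)$ with probability one. On $\Omega_K$, Lemma 8(c) then gives

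$$\rho(W_{k+1})\le(1-c\eta_k)\rho(W_k)+C_2\eta_ka_k,$$

with $C_2$ random and finite. For large $k$, $a_{k+1}\ge(1-1/k)a_k\ge(1-c\eta_k/2)a_k$. Any bound $\rho(W_k)\le C_3a_k$ with $C_3\ge2C_2/c$ is therefore preserved from then on. Lemma 8(b) completes the proof. ∎

## 5. EXAMPLES

Repeated eigenvalues occur naturally in signal detection. Let $\mathbf y_k$ be interference, and let $\mathbf x_k$ be interference with the same correlation plus an uncorrelated signal of rank $d$. Then $A-B$ is positive semidefinite of rank $d$, so $\lambda_{d+1}=\dots=\lambda_n=1$. If $n\ge d+2$ and the receiver uses $p>d$ weight vectors, the principal eigenvalues are not simple, and the original theorem does not apply.

Suppose that the sample pairs are bounded and i.i.d. with a joint density. Take an independent Gaussian $W_1$, the restart rule, $\gamma_k=1/k$, and $\eta_k=sk^{-\mu}$ with $s>0$ and $0<\mu<1$. By Theorem 2, with probability one the distance to the solution set is $O(\sqrt{\log\log k/k})$ for every such $\mu$. Yet the weights converge with probability one when $\mu>1/2$, and with probability zero when $\mu\le1/2$.

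Our second example shows that escape must be allowed in Theorem 1(a). Let $n=p=1$ and $x_k=1$, and let the $y_k$ be independent and equal to $0$ or $\sqrt2$ with equal probabilities. Take $\gamma_k=1/k$ and $\eta_k=sk^{-3/4}$, with any $0<s\le1$. Then $A=B=1$, and (1) reads

$$W_{k+1}=W_k\big(1+2\eta_k-2\eta_kB_kW_k^2\big).$$

Fix $W_1\ne0$. With probability $2^{-K}$, the first nonzero sample is $y_K$. On this event $|W_K|=|W_1|\prod_{k<K}(1+2\eta_k)$, which grows faster than any power of $K$. Moreover, $B_k\ge2/k$ for all $k\ge K$.

Put $u_k=2\eta_kW_k^2/k$, and choose $K$ so large that $u_K\ge4$. Whenever $k\ge K$ and $u_k\ge4$, we have $|W_{k+1}|\ge5|W_k|$ and hence $u_{k+1}\ge u_k$. Thus $|W_k|\to\infty$ with positive probability, however small $s$ is. In particular, the gain bound in Lemma 5 of Chatterjee and Roychowdhury (1996) cannot in general be deterministic. Lemma 3 gives a bound that depends on the sample path, and the restart rule removes the need to know it.
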